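# Lossless Compression with Probabilistic Circuits in Two Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing a sample with a Probabilistic Circuit (PC) requires the marginal probability of each of its $D$ prefixes. The main theorem of Liu, Mandt, and Van den Broeck (2022) states that these can be computed in $\mathcal O(\log(D)\cdot|p|)$ time, in a suitable variable order, when the PC $p$ is smooth, structured-decomposable, and balanced. We give a short proof of the stronger bound $\mathcal O(|p|)$, which does not need balance. The proof rests on one identity: every prefix marginal is a sum over paths of the circuit, and the same edge weights serve all prefixes. One bottom-up pass computes the weights, and one top-down pass sums the paths. This modifies the original algorithm. Some modification is necessary, because its pseudocode as printed can take $\Omega(D\cdot|p|)$ time under every variable order.

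## 1 Introduction

Probabilistic Circuits are generative models whose marginals can be computed exactly. Liu et al. (2022) used this property to build a lossless compressor. A coder needs marginals for $D$ different prefixes, so evaluating the circuit once per prefix costs $\mathcal O(D\cdot|p|)$. Their Theorem 1 lowers this to $\mathcal O(\log(D)\cdot|p|)$. Its proof decides which units must be re-evaluated for each prefix, and then bounds the number of re-evaluations by a recurrence.

We show that no unit has to be re-evaluated, so both steps can be dropped. The idea is the circuit version of the forward probabilities used in probabilistic parsing (Jelinek & Lafferty, 1991; Stolcke, 1995). The paper makes three contributions.

*A short proof.* The argument (Sec. 3.2) uses only the definitions. Its main step is to marginalize a single sum unit and a single product unit.

*A stronger bound.* The running time is $\mathcal O(|p|)$ for every smooth and structured-decomposable PC, balanced or not. The computation can be run one symbol at a time, as a decoder requires (Sec. 3.3).

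*A correction.* Liu et al. state their theorem twice. Their Sec. 2 states it as a bound on the cost of computing the coding probabilities, and we prove that statement in full. Their Sec. 3.2 attaches the bound to specific pseudocode, their Alg. 3. For that pseudocode the bound is false (Appx. A.1), so we prove the statement with a repaired algorithm. Appx. A.2 proves what remains true of the original one. The main proof does not use the appendix.

**Notation** The variables are $\mathbf X=\{X_1,\dots,X_D\}$ with $D\ge2$, and $\mathbf x$ is an assignment to them. We abbreviate $(x_1,\dots,x_i)$ to $\mathbf x_{\le i}$, and define $\mathbf x_{<i}$ likewise. For continuous variables, read densities in place of probabilities.

## 2 Prefix Marginals in Lossless Compression

A streaming code, such as arithmetic coding, transmits the symbols of $\mathbf x$ one after another. To transmit $x_i$, it asks the model for

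$$
l_i(x_i)=p(X_i<x_i\mid\mathbf x_{<i}),\qquad h_i(x_i)=p(X_i\le x_i\mid\mathbf x_{<i}).
$$

The sender and receiver may agree in advance on any variable order $\pi$. The central task is then to compute the prefix marginals

$$
F_\pi(\mathbf x)=\{p(x_{\pi_1},\dots,x_{\pi_i})\}_{i=1}^D .
$$

As we will see, $l_i$ and $h_i$ come out of the same computation. The last term of $F_\pi(\mathbf x)$ is the likelihood $p(\mathbf x)$, which takes one pass over the circuit. *How much more do the other $D-1$ terms cost?* One further pass is enough.

**Theorem 1 (informal).** *In a suitable variable order, all prefix marginals of a smooth and structured-decomposable PC can be computed in $\mathcal O(|p|)$ time.*

Table 1 compares the two arguments.

*Table 1: What each argument needs.*

| | Liu et al. (2022) | This paper |
|---|---|---|
| Balance | assumed | not needed |
| Preparing the circuit | binarize products, sort children by scope size | none |
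| Correctness | rules for skipping units, induction down the tree of scopes | expand one identity |
| Running time | recurrence and convexity estimate | constant work per edge |
| Stated bound | $\mathcal O(\log(D)\cdot\lvert p\rvert)$ | $\mathcal O(\lvert p\rvert)$ |

## 3 Linear-Time (De)compression with PCs

We recall the definitions (Sec. 3.1), give the algorithm and its proof (Sec. 3.2), and then connect it to a streaming code (Sec. 3.3).

### 3.1 Background: Probabilistic Circuits

**Definition 1 (Probabilistic Circuits).** A PC is a directed acyclic graph of *input*, *sum*, and *product* units, all reachable from a root $n_r$. An input unit $n$ has no children and carries a distribution $f_n$ over one variable. Every other unit has a nonempty list of children $\mathrm{ch}(n)$. The units compute

$$
p_n(\mathbf x)=\begin{cases}
f_n(x_i)&\text{if $n$ is an input unit on $X_i$,}\\
\sum_{c\in\mathrm{ch}(n)}\theta_{n,c}\,p_c(\mathbf x)&\text{if $n$ is a sum unit,}\\
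\prod_{c\in\mathrm{ch}(n)}p_c(\mathbf x)&\text{if $n$ is a product unit,}
\end{cases}\tag{1}
$$

where the parameters $\theta_{n,c}\ge0$ of each sum unit add up to $1$. The PC represents $p=p_{n_r}$, and its size $|p|$ is its number of edges. The *scope* $\phi(n)$ is the set of variables whose input units are reachable from $n$, and $\phi(n_r)=\mathbf X$.

**Definition 2 (Structural properties).** A PC is *smooth* if the children of each sum unit have equal scopes. It is *decomposable* if the children of each product unit have disjoint scopes. It is *structured-decomposable* if it is decomposable and product units with the same scope have the same list of child scopes.

In a smooth and decomposable PC, each $p_n$ is a probability distribution over $\phi(n)$, because mixtures and independent products of distributions are distributions. We write $I_i$ for the set of input units on $X_i$. As in Liu et al. (2022), an arithmetic operation costs $\mathcal O(1)$, and so does a query to an input distribution or its cumulative distribution function. There are at most $|p|+1$ units, so $D=\mathcal O(|p|)$.

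### 3.2 All Prefix Marginals in Two Passes

Consider first the mixture $\sum_k\theta_k f_k(X_1)g_k(X_2)$. Its first prefix marginal combines the values $f_k(x_1)$ with coefficients $\theta_k$. Its second combines the values $g_k(x_2)$ with coefficients $\theta_kf_k(x_1)$. In both cases, an input is weighted by the parameters above it and the factors to its left.

To do the same in a general PC, give the edge from a unit $n$ to its $j$th child $c_j$ the weight

$$
w(n,c_j)=\begin{cases}
\theta_{n,c_j}&\text{if $n$ is a sum unit,}\\
\prod_{t<j}p_{c_t}(\mathbf x)&\text{if $n$ is a product unit.}
\end{cases}\tag{2}
$$

The weight of a path is the product of its edge weights. Let $\alpha(n)$ be the total weight of the paths from the root to $n$. Grouping paths by their last edge gives

$$
\alpha(n_r)=1,\qquad \alpha(c)=\sum_{n:\,c\in\mathrm{ch}(n)}\alpha(n)\,w(n,c)\quad(c\ne n_r).\tag{3}
$$

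> **Algorithm 1** Compute $F_\pi(\mathbf x)$
>
> **Input:** a PC $p$, a variable order $\pi$, and a sample $\mathbf x$.
>
> 1. Visiting children before parents, compute all $p_n(\mathbf x)$ and $w(n,c)$ by (1) and (2).
> 2. Visiting parents before children, compute all $\alpha(n)$ by (3).
> 3. For $i=1,\dots,D$, output $\sum_{n\in I_{\pi_i}}\alpha(n)\,f_n(x_{\pi_i})$.

The algorithm needs "to the left" in the circuit to mean "earlier" in the variable order.

**Definition 3 (Compatible order).** A variable order is *compatible* with a PC if, for every product unit with children $c_1,\dots,c_k$ and all $t<j$, the variables of $\phi(c_t)$ precede those of $\phi(c_j)$.

**Theorem 1.** *Every smooth and structured-decomposable PC $p$ has a compatible order $\pi^*$. For this order and every sample $\mathbf x$, Alg. 1 computes $F_{\pi^*}(\mathbf x)$ in $\mathcal O(|p|)$ time, and hence in $\mathcal O(\log(D)\cdot|p|)$ time.*

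*Proof.* **Construction of the order.** Let $S$ be a scope with at least two variables, and take a unit of scope $S$ that has no child of scope $S$. It is not an input unit, and by smoothness it is not a sum unit. So it is a product unit that splits $S$ into a list of smaller, disjoint scopes. By structured decomposability, every product unit of scope $S$ splits it into the same list.

Splitting recursively from $\mathbf X$ gives an ordered tree of scopes whose leaves are the single variables. Let $\pi^*$ list the leaves from left to right. The scope of every unit is a node of this tree, since this holds for the root and passes from parent to child. Hence $\pi^*$ is compatible. Rename the variables so that $\pi^*$ is $X_1,\dots,X_D$.

**Correctness.** Fix $i$. For a unit $n$ with $X_i\in\phi(n)$, let $q(n)=p_n(\mathbf x_{\le i})$ be its value with all variables after $X_i$ marginalized out. If $n$ is an input unit, then $q(n)=f_n(x_i)$. Otherwise,

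$$
q(n)=\sum_{c\in\mathrm{ch}(n):\;X_i\in\phi(c)}w(n,c)\,q(c).\tag{4}
$$

For a sum unit, every child contains $X_i$, and (4) says that the marginal of a mixture is the mixture of the marginals. For a product unit, exactly one child $c_j$ contains $X_i$. By compatibility, the children before $c_j$ are fully observed and together contribute $w(n,c_j)$. The children after $c_j$ are fully marginalized and contribute $1$. This proves (4).

Now expand $q(n_r)$ by (4) until only input units remain. Each path from the root to a unit $n\in I_i$ contributes its weight times $f_n(x_i)$. Therefore

$$
p(\mathbf x_{\le i})=\sum_{n\in I_i}\alpha(n)\,f_n(x_i),\tag{5}
$$

which is the $i$th output of Alg. 1.

**Efficiency.** The weights at a product unit are running products: $w(n,c_1)=1$ and $w(n,c_j)=w(n,c_{j-1})\,p_{c_{j-1}}(\mathbf x)$. So steps 1 and 2 do constant work per edge. Step 3 reads each input unit once. $\square$

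The order $\pi^*$ does not depend on $\mathbf x$, and it can also be found in $\mathcal O(|p|)$ time. Walk depth-first from the root, entering one child of each sum unit and all children of each product unit in order, and record the variables reached. This walk traces the tree of scopes, and by decomposability it visits no unit twice.

### 3.3 Streaming En- and Decoding

A decoder must know the distribution of $X_i$ before it learns $x_i$. It can perform the operations of Alg. 1 in a different sequence.

**Corollary 1.** *Number the variables by $\pi^*$, and let $p(\mathbf x)>0$. In $\mathcal O(|p|)$ total time, one can read $x_1,\dots,x_D$ in turn and obtain the coefficients $\{\alpha(n)\}_{n\in I_i}$ before reading $x_i$. For every value $y$ of $X_i$,*

$$
l_i(y)=\frac{\sum_{n\in I_i}\alpha(n)\,f_n(X_i<y)}{\sum_{n\in I_i}\alpha(n)},\qquad
h_i(y)=\frac{\sum_{n\in I_i}\alpha(n)\,f_n(X_i\le y)}{\sum_{n\in I_i}\alpha(n)}.\tag{6}
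$$

*In particular, computing all of $\{l_i(x_i),h_i(x_i)\}_{i=1}^D$ takes $\mathcal O(|p|)$ time.*

*Proof.* Let $\mathrm{first}(n)$ and $\mathrm{last}(n)$ be the smallest and largest indices of variables in $\phi(n)$. Computing these indices, and bucketing a topological order of the units by them, takes linear time. Round $i$ has three steps.

- (a) For the units $c$ with $\mathrm{first}(c)=i$, parents first, compute the weights of the edges into $c$ and then $\alpha(c)$.
- (b) Read $x_i$.
- (c) For the units $n$ with $\mathrm{last}(n)=i$, children first, compute $p_n(\mathbf x)$.

Every quantity is available when it is needed. In (a), each parent $n$ of $c$ has $\mathrm{first}(n)\le i$, so $\alpha(n)$ is known. If $n$ is a product unit and $c=c_j$ with $j>1$, then $\mathrm{last}(c_{j-1})<i$, so $w(n,c_{j-1})$ and $p_{c_{j-1}}(\mathbf x)$ are known too. In (c), each child $c$ of $n$ has $\mathrm{last}(c)\le i$. Each quantity is computed once, so the total time is $\mathcal O(|p|)$.

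The coefficients of $I_i$ are computed in step (a) of round $i$, so they depend only on $\mathbf x_{<i}$. Thus (5) holds with the same coefficients when $x_i$ is replaced by any other value. Summing over the values less than $y$, the values at most $y$, and all values gives the two numerators and the denominator in (6). $\square$

For an alphabet of size $K$, the decoder locates $x_i$ by binary search with $\mathcal O(\log K)$ evaluations of (6), each costing $\mathcal O(|I_i|)$. For a fixed alphabet, both encoding and decoding therefore take $\mathcal O(|p|)$ arithmetic operations.

**Related work** The tree of scopes is the usual *vtree* (Pipatsrisawat & Darwiche, 2008), and Liu et al. (2022) also read their order from its leaves. Their *top-down probabilities* are the path sums (3) with weight $1$ on every product edge. Our change to their algorithm is to put the values of the left siblings on those edges, which lets every marginal be read off at the input units. Compatible orders appear for logical circuits in Amarilli et al. (2017), and Zhang et al. (2025) study the closely related contiguous PCs. The two-pass pattern is that of Darwiche (2003). His downward pass multiplies by all siblings, where ours uses only the left ones.

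The closest ideas come from parsing. Jelinek & Lafferty (1991) compute prefix probabilities of a stochastic context-free grammar by recursing into the child in which the prefix ends, as (4) does. If a PC is read as a grammar, then $\alpha$ corresponds to the forward probability of Stolcke (1995), and (5) to his sum over scanned states. Steps (a)–(c) correspond to his prediction, scanning, and completion. Pasti et al. (2026) give a recent treatment of prefix parsing. We claim no novelty for forward probabilities. Our contribution is to apply them to the compression theorem and to derive them directly on the circuit. This avoids a translation into a grammar, the Earley chart, and the correspondence between chart paths and derivations on which Stolcke's proof rests.

## 4 Conclusions

In a compatible order, a prefix that ends inside a product unit observes everything to the left of one child and nothing to its right. All prefix marginals are therefore path sums with common edge weights. This gives the compression bound of Liu et al. (2022) without the logarithmic factor or the balance assumption.

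# Supplementary Material

## A Details of the Original Algorithm

This appendix concerns Alg. 3 of Liu et al. (2022) as printed. It makes no claim about their implementation or experiments.

That algorithm stores a value for each unit, initially $1$. In round $i$ it re-evaluates, bottom-up, the set $\mathrm{eval}_i$ consisting of:

- (i) the units with scope $\{X_{\pi_i}\}$;
- (ii) the sum units with a child in $\mathrm{eval}_i$;
- (iii) the product units whose scope contains $X_{\pi_i}$ and which have no child whose scope contains all of $X_{\pi_1},\dots,X_{\pi_i}$.

Let $\mathrm{head}_i$ be the set of units in $\mathrm{eval}_i$ with no parent in $\mathrm{eval}_i$. The round outputs the sum of their stored values, each weighted by $p_{\mathrm{down}}(n)$. Here $p_{\mathrm{down}}$ is defined by (3) with weight $1$ on all product edges. A PC is called *balanced* if each scope is shared by $\mathcal O(|p|/D)$ units.

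### A.1 The Printed Algorithm Can Take Quadratic Time

**Proposition 1.** *For every even $D\ge4$, there is a smooth, structured-decomposable, balanced PC with $|p|=4D-3$ on which the printed algorithm performs at least $D^2/8$ unit evaluations under every variable order.*

*Proof.* Let $D=2m$, and take one input unit for each of the variables $Y_1,\dots,Y_m,Z_1,\dots,Z_m$. Combine them with binary product units as

$$
\big(\cdots((Y_1\otimes Y_2)\otimes Y_3)\cdots\otimes Y_m\big)\;\otimes\;\big(\cdots((Z_1\otimes Z_2)\otimes Z_3)\cdots\otimes Z_m\big).
$$

Place a one-child sum unit above every unit, so that sums and products alternate. The result is smooth and structured-decomposable. It has $4D-3$ edges and two units per scope, so it is balanced.

Take any order $\pi$. By symmetry, assume that $X_{\pi_1}$ is one of the $Y$ variables. For $2\le k\le m$, the product unit with scope $\{Z_1,\dots,Z_k\}$ has no child containing $X_{\pi_1}$. By rule (iii), it is evaluated in each of the $k$ rounds that process one of its variables. These units alone account for $\sum_{k=2}^mk\ge m^2/2=D^2/8$ evaluations. $\square$

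The gap in the original proof is the recurrence $f(y+z)=f(y)+f(z)+z$, where $y$ and $z$ count the variables in the left and right subtrees. It charges the right subtree as a fresh instance. In a fresh instance, rule (iii) skips the units lying above all the evidence. Inside the right subtree it never does so, because $X_{\pi_1}$ lies outside that subtree. The worked example in their Appx. A.1 shows the same effect: under the order $X_1,X_2,X_3$, the scope $\{X_2,X_3\}$ is evaluated in both the second and third rounds.

### A.2 What Remains True of the Printed Algorithm

Identity (4) also explains the outputs of the printed algorithm. Liu et al. assume that sum and product units alternate. We use this convention in the following form: no unit has both a parent of its own scope and a parent of larger scope. This can be arranged by inserting one-child sum units.

**Proposition 2.** *For a smooth and structured-decomposable PC obeying this convention, the printed algorithm with order $\pi^*$ outputs $F_{\pi^*}(\mathbf x)$. If the PC is balanced and its tree of scopes has $H$ levels, it performs $\mathcal O(H\cdot|p|)$ unit evaluations.*

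*Proof.* Number the variables by $\pi^*$, and let $S_i$ be the smallest scope containing $X_1,\dots,X_i$. Rules (i)–(iii) select exactly the units with $X_i\in\phi(n)\subseteq S_i$. Each of the $D$ rounds thus touches at most $H$ scopes, which gives the count.

By induction on the sequence of evaluations, evaluating $n$ in round $i$ yields $p_n(\mathbf x_{\le i})$. Indeed, a child containing $X_i$ has just been evaluated. A child $c$ lying before $X_i$ was last evaluated in round $\mathrm{last}(c)$, and so stores $p_c(\mathbf x)$. A child lying after $X_i$ still stores $1$.

By the convention, each path from the root to $I_i$ meets $\mathrm{head}_i$ exactly once, at its first unit of scope $S_i$. Stopping the expansion of (4) there gives

$$
p(\mathbf x_{\le i})=\sum_{n\in\mathrm{head}_i}\alpha(n)\,p_n(\mathbf x_{\le i}).
$$

These units contain $X_1$, so every product edge on a path to them enters a first child and has weight $1$. Hence $\alpha(n)=p_{\mathrm{down}}(n)$ on $\mathrm{head}_i$, and the output is correct. $\square$

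The original count of $\mathcal O(\log(D)\cdot|p|)$ unit evaluations therefore holds for balanced PCs whose tree of scopes has logarithmic depth. Theorem 1 needs neither restriction.
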